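# On the Exact Role of the Logarithmic Moment in Kernel Cauchy Ridge Regression

Claude

*Autonomous unpublished manuscript*

**Abstract.** Under noise with finite variance, least squares kernel ridge regression satisfies an oracle inequality for every kernel, every design and every regression function. We prove the analogue for the Cauchy loss, with the logarithmic moment of the noise in place of the variance. The stochastic term is the effective dimension divided by the sample size. It carries no logarithmic factor and requires no clipping, boundedness or leverage condition. The logarithmic moment is also necessary. More generally, for a class containing the Cauchy, Huber and correntropy losses, such an inequality holds if and only if the expected loss of the noise is finite. Convex losses cannot take the place of the Cauchy loss. There are a noise law with a logarithmic moment and linear models of dimension $\lceil\log^2 n\rceil$ in which every even convex loss with a unique minimum is inconsistent, whatever the ridge parameter, while the Cauchy loss has error $O(\log^2 n/n)$. For the Gaussian kernel we obtain the exact minimax rate over Hölder classes of every order. The proofs rest on a PAC-Bayesian inequality whose prior is built from a random subsample of the design.

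## 1 Introduction

Robust regression replaces the square loss by a loss of slower growth, so that a few wild responses cannot ruin the fit. Ideally, this would preserve the basic guarantee of least squares. For centred noise with finite variance, kernel ridge regression satisfies

$$
\text{expected in-sample error}\ \le\ \text{approximation error}+\operatorname{Var}(\epsilon)\cdot\frac{\text{effective dimension}}{n}. \tag{1}
$$

Inequality (1) assumes nothing about the kernel, the design points or the regression function.

Wen, Betken and Koolen (2025) study noise that need not have a mean. They assume $\mathbb E\log(1+\epsilon^2)<\infty$, which they call *generalized Cauchy noise*, and prove nearly minimax rates for a clipped *kernel Cauchy ridge regressor* (KCRR). Their case for the Cauchy loss is that its risk stays finite where the Huber and absolute risks do not.

There is a standard objection to this argument. Subtracting a function of the response from a Lipschitz loss removes the need for moments and leaves the estimator unchanged (Christmann, Van Messem and Steinwart, 2009). Convex Lipschitz losses do in fact achieve good rates without any moment of the noise (Alquier, Cottet and Lecué, 2019; d'Orsi, Novikov and Steurer, 2021; Kalogridis, 2026). The logarithmic moment might therefore be an artefact, and the nonconvex loss unnecessary. However, all these rates assume some boundedness or regularity of the function class on the design.

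We show that, without such assumptions, finiteness of the risk is exactly the right criterion. The mechanism is simple. By fitting an outlier $\epsilon$ at a point of high leverage, an estimator with loss $\rho$ gains about $\rho(\epsilon)$. This gain pays for unit errors at about $\rho(\epsilon)$ other points. Each degree of freedom can thus cost about $\mathbb E\rho(\epsilon)$, and our main theorem says that it never costs more.

Our contributions are as follows.

*(i)* We prove (1), up to a constant, for a class of convex and nonconvex robust losses, with $\mathbb E\rho(\epsilon)$ in place of the variance (Theorem 3.2).

*(ii)* We extend the bound to random designs with an arbitrary covariate distribution (Theorem 3.4). For the Gaussian kernel this gives the rate $n^{-2\alpha/(2\alpha+d)}$ for every $\alpha>0$ and every fixed scale of the Cauchy loss (Corollary 3.5).

*(iii)* We show that $\mathbb E\rho(\epsilon)<\infty$ is necessary. No weaker moment condition suffices, even when the error is measured by a bounded criterion (Theorem 3.6).

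*(iv)* We prove that convex losses can be inconsistent under generalized Cauchy noise in problems where KCRR converges at an almost parametric rate (Theorem 3.7).

Section 2 describes the setting. Section 3 states the main results and compares them with earlier work. Section 4 presents the error analysis, Section 5 contains the proofs, and Section 6 concludes.

## 2 Robust Regression on Arbitrary Designs

### 2.1 Robust Regression

We observe

$$
Y_i=f^*(X_i)+\epsilon_i,\qquad i\in[n]:=\{1,\dots,n\}.
$$

Here $f^*$ is any measurable real function on a measurable space $\mathcal X$. The $\epsilon_i$ are independent copies of $\epsilon$ and are independent of the $X_i$. In a *fixed design*, the $X_i=x_i$ are arbitrary points. In a *random design*, they are i.i.d. with an arbitrary law $P_X$.

We write $P_nF:=n^{-1}\sum_iF(X_i)$ and $PF:=\int F\,dP_X$. The truncated square is

$$
\tau(u):=\min\{u^2,1\}.
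$$

The letters $c$ and $C$ denote positive constants that may change from line to line.

### 2.2 Generalized Cauchy Noise

We call $\epsilon$ *symmetric unimodal* if it has an even density that is nonincreasing on $(0,\infty)$.

**Assumption 2.1.** The noise is symmetric unimodal and $\mathbb E\log(1+\epsilon^2)<\infty$.

These are the noise assumptions of Wen et al. (2025), without strict monotonicity of the density. They cover Cauchy noise and Pareto noise with

$$
\mathbb P(|\epsilon|>t)=(1+\zeta t/s)^{-1/\zeta},\qquad \zeta,s>0.
$$

They also cover the symmetric law with

$$
\mathbb P(|\epsilon|>t)=\log^{-2}(e+t), \tag{2}
$$

which has no moment of positive order.

### 2.3 The Loss Functions

The Cauchy loss with scale $\sigma>0$ is $\rho_\sigma(u):=\sigma^2\log(1+u^2/\sigma^2)$. We treat it as a member of the following class.

**Definition 2.2.** An even function $\rho$ with $\rho(0)=0$, nondecreasing on $[0,\infty)$, is *admissible* if:

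- **(L1)** $\rho$ has a Lipschitz derivative, $\rho''$ exists and is Lipschitz near $0$, and $\rho''(0)>0$;
- **(L2)** for some $C_0$, we have $u\rho'(t)\le C_0\rho(u)$ whenever $t\ge u\ge1$.

Given (L1), condition (L2) holds whenever $t\rho'(t)$ is bounded, as for the Cauchy, correntropy and Tukey losses. It also holds for convex Lipschitz losses such as Huber's, because then $\rho(u)\ge u\rho(1)$ for $u\ge1$.

An admissible loss is Lipschitz. The excess inner risk

$$
g(u):=\mathbb E[\rho(\epsilon-u)-\rho(\epsilon)]
$$

is therefore finite for every noise. We say that $\rho$ is *$\kappa$-calibrated* for the noise if $g\ge\kappa\rho$, where $\kappa>0$. In that case

$$
\mathcal R^*:=\mathbb E\rho(\epsilon)\in[0,\infty]
$$

is the Bayes risk.

### 2.4 Kernel Cauchy Ridge Regression without Clipping

Let $k$ be a measurable kernel, possibly unbounded, with separable reproducing kernel Hilbert space $H$. We study any measurable global minimizer

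$$
f_D\in\operatorname*{arg\,min}_{f\in H}\ \lambda\|f\|_H^2+\frac1n\sum_{i=1}^n\rho(Y_i-f(X_i)). \tag{3}
$$

A minimizer exists for $\lambda>0$. If $\rho$ is unbounded, one also exists for $\lambda=0$, and we then allow this value. For $\rho=\rho_\sigma$ we call $f_D$ the KCRR. Unlike the estimator of Wen et al., it has no clipping parameter.

With $K:=(k(X_i,X_j))_{i,j}$, the effective dimension is

$$
\mathcal N_n(\lambda):=\operatorname{tr}\big(K(K+n\lambda I)^{-1}\big),\qquad \mathcal N_n(0):=\operatorname{rank}K.
$$

A *linear model of dimension $d$* is a fixed design in $\mathbb R^d$ with $k(x,x')=\langle x,x'\rangle$ and a linear $f^*$.

## 3 Main Results and Statements

### 3.1 Calibration Inequality

Calibration holds at every scale and for errors of every size.

**Lemma 3.1.** *Let the noise be symmetric unimodal.*

*(a) If $\rho=\rho_\sigma$ and $\mathbb E\log(1+\epsilon^2/\sigma^2)\le\Lambda$, then*

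$$
e^{-2-\Lambda}\rho_\sigma(u)\le g(u)\le\rho_\sigma(u)\qquad\text{for all }u\in\mathbb R.
$$

*(b) Every admissible loss with $\rho'>0$ on $(0,\infty)$ is $\kappa$-calibrated for some $\kappa>0$. If the noise density is strictly decreasing on $(0,\infty)$, this holds for every admissible loss.*

Our upper bounds use symmetry and unimodality only through this lemma.

### 3.2 Oracle Inequality with respect to the Robust Risk

**Theorem 3.2.** *Let $\rho$ be admissible and $\kappa$-calibrated, and suppose that $\mathcal R^*<\infty$. There is a constant $C$, depending only on $\rho$ and the law of $\epsilon$, such that for every $n$, every fixed design, every kernel, every $f^*$ and every $\lambda$,*

$$
\mathbb E\big[P_n\rho(f_D-f^*)+\lambda\|f_D\|_H^2\big]
\le C\left(\inf_{f\in H}\big\{P_n\rho(f-f^*)+\lambda\|f\|_H^2\big\}+\mathcal R^*\,\frac{\mathcal N_n(\lambda)+1}{n}\right). \tag{4}
$$

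*In particular, (4) holds for KCRR under Assumption 2.1 for every $\sigma>0$. In this case $C$ depends only on an upper bound for $\mathbb E\log(1+\epsilon^2/\sigma^2)$.*

For KCRR, the factor $\mathcal R^*=\sigma^2\,\mathbb E\log(1+\epsilon^2/\sigma^2)$ tends to $\operatorname{Var}(\epsilon)$ as $\sigma\to\infty$, and $\rho_\sigma(u)$ tends to $u^2$. So (4) extends (1) up to a universal constant.

When $f^*\in H$ and $\lambda=0$, the bound is of order $\operatorname{rank}(K)/n$. This order is optimal on each individual design.

**Proposition 3.3.** *Suppose the noise has finite Fisher information $\mathcal I$ for location. For every kernel and every fixed design,*

$$
\inf_{\hat f}\sup_{f^*\in H}\mathbb E\,P_n\tau(\hat f-f^*)\ge\frac{\operatorname{rank}K}{16(1+\mathcal I)\,n}.
$$

### 3.3 Convergence Rates with respect to the $L_2$-Risk

An unbounded kernel can extrapolate arbitrarily badly to unobserved points, so we truncate the out-of-sample error.

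**Theorem 3.4.** *Under the assumptions of Theorem 3.2, for every $P_X$, every kernel, every $f^*$ and every $\lambda$,*

$$
\mathbb E\,P\tau(f_D-f^*)\le C\left(\inf_{f\in H}\big\{P\rho(f-f^*)+\lambda\|f\|_H^2\big\}+\frac{\mathbb E\mathcal N_n(\lambda)+1}{n}\right),
$$

*where $C$ depends only on $\rho$ and the law of $\epsilon$.*

For linear regression in $\mathbb R^d$, this gives the rate $d/n$ with no assumption on the covariates or the coefficients.

The theorem also controls the usual $L_2$-risk of bounded targets. Suppose $\|f^*\|_\infty\le M$ with $M\ge1$, and let $\bar f_D$ be $f_D$ clipped to $[-M,M]$ after fitting. Then

$$
\|\bar f_D-f^*\|_{L_2(P_X)}^2\le4M^2\,P\tau(f_D-f^*).
$$

**Corollary 3.5.** *Let Assumption 2.1 hold and fix $\sigma>0$. Let $P_X$ be any distribution on $[0,1]^d$, and let $f^*$ be the restriction of a function in the Hölder space $C^\alpha(\mathbb R^d)$, where $\alpha>0$. For $n\ge3$, use the kernel $\exp(-\|x-x'\|^2/\gamma^2)$ with*

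$$
\gamma=n^{-1/(2\alpha+d)}\sqrt{\log n},\qquad\lambda=n^{-2}.
$$

*Then, with probability at least $1-1/n$, the KCRR satisfies*

$$
P\tau(f_D-f^*)\le C\,n^{-2\alpha/(2\alpha+d)}.
$$

*The constant depends only on $\alpha$, $d$, $\sigma$, the Hölder norm and the noise law.*

### 3.4 Necessity of the Moment Condition

**Theorem 3.6.** *Let $\rho$ be admissible and unbounded, and let $\lambda=0$.*

*(a) If $\mathbb E\rho(\epsilon)=\infty$, there are linear models of dimension $d_n=o(n)$ in which $P_n\rho(f_D-f^*)\to\infty$ in probability.*

*(b) For every $T\ge2$ there is a linear model of dimension one such that, for every noise law,*

$$
n\,\mathbb E\,P_n\tau(f_D-f^*)\ge c\,\rho(T)\,\mathbb P(T\le|\epsilon|\le2T),
$$

*where $c$ depends only on $\rho$.*

*(c) Let $\varphi\ge0$ be nondecreasing with $\liminf_{t\to\infty}\varphi(t)/\rho(t)=0$. There is a symmetric unimodal noise with $\mathbb E\varphi(|\epsilon|)<\infty$ for which $n\,\mathbb EP_n\tau(f_D-f^*)$ is unbounded over linear models of dimension one.*

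Theorem 3.2 and the elementary part (a) give a dichotomy for calibrated unbounded losses. If the Bayes risk is finite, the error is $O(d/n)$ in all linear models. If it is infinite, $d=o(n)$ does not even ensure consistency. Parts (b) and (c) show that the moment condition remains sharp when all errors are truncated at one.

### 3.5 Failure of Convex Losses

**Theorem 3.7.** *Let the noise be symmetric unimodal and let $1\le d\le n/2$. There is a linear model of dimension $d$ with the following property. Let $\ell:\mathbb R\to\mathbb R$ be any even convex loss whose only minimizer is $0$. With probability at least*

$$
\tfrac1{64}\min\{1,\ d\,\mathbb P(|\epsilon|>6dn)\},
$$

*every solution $\hat f$ of (3) with loss $\ell$, for every $\lambda\ge0$, satisfies*

$$
P_n\tau(\hat f-f^*)\ge\tfrac12 .
$$

*If $\ell'$ is concave on $(0,\infty)$, the threshold $6dn$ can be replaced by $2n$. This covers the square loss, the absolute loss and the Huber loss at every scale.*

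The loss may depend on $n$, $d$ and the noise law, and $\lambda$ may be chosen after seeing the data. Combining Theorems 3.2 and 3.7 gives the following bounds on $\mathbb EP_n\tau(\hat f-f^*)$. In each row, both bounds refer to the same model.

| Noise | Dimension $d$ | Convex losses | Their error | KCRR, $\lambda=0$ |
|---|---|---|---|---|
| Pareto, $\zeta>1$ | $1$ | all | $\ge cn^{-1/\zeta}$ | $\le Cn^{-1}$ |
| Pareto, $\zeta>1$ | $\lceil n^{1/\zeta}\rceil$ | Huber, absolute | $\ge c$ | $\le Cn^{-1+1/\zeta}$ |
| Pareto, $\zeta>2$ | $\lceil n^{1/(\zeta-1)}\rceil$ | all | $\ge c$ | $\le Cn^{-1+1/(\zeta-1)}$ |
| Law (2) | $\lceil\log^2n\rceil$ | all | $\ge c$ | $\le Cn^{-1}\log^2n$ |

### 3.6 Comparison with Existing Results

**The Cauchy loss.** Wen et al. (2025) treat the Gaussian kernel with $\alpha\le1$. They clip inside the objective at a level $M\ge\|f^*\|_\infty$, require $\sigma\ge4M$, and lose an arbitrarily small power of $n$. Corollary 3.5 removes these restrictions and matches the minimax lower bound for Cauchy noise (Zhao and Yang, 2023). Theorems 3.2 and 3.4 apply to every kernel and to unbounded targets.

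**Convex losses without moments.** Alquier et al. (2019) work with bounded or sub-Gaussian classes. d'Orsi et al. (2021) require the column space of the design to be well spread. Kalogridis (2026) proves kernel rates under an embedding condition, with the supremum of the leverage function in place of the effective dimension, which is its average. Theorem 3.7 shows that some assumption of this kind is indispensable. Theorem 3.2 shows that the Huber loss needs none once $\mathbb E|\epsilon|<\infty$.

**Distribution-free bounds.** The bounds for truncated least squares in Györfi et al. (2002, Chapter 11) and Mourtada, Vaškevičius and Zhivotovskiy (2021) require second moments. The minimax theory of Li and Neykov (2026) assumes finite variance and a Bernstein-type condition on the class. Sensitivity bounds for robust losses hold for arbitrary matrices, with logarithmic factors (Musco et al., 2022). We know of no earlier counterpart of (1) for a nonconvex loss.

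**Leverage points.** The sensitivity of convex M-estimators to leverage is classical (He et al., 1990). Mizera and Müller (1999) relate the breakdown point to the growth of the loss and find slowly varying losses to be best. Chen et al. (2021) prove lower bounds for convex M-estimators under adversarial contamination. Theorem 3.7 needs only i.i.d. symmetric unimodal noise with one fixed law.

## 4 Error Analysis

The usual analysis clips the regressors and then applies a contraction inequality. Neither step is available here. The residuals are unbounded, and a small Cauchy error does not imply a small Euclidean error. We instead control the truncated error directly.

For a positive semidefinite matrix $\Sigma$, put $\mathsf N(\Sigma):=\operatorname{tr}(\Sigma(\Sigma+I)^{-1})$. This function is monotone and concave, and it is bounded by both the rank and the trace. It is also subadditive, because $(\Sigma+\Sigma'+I)^{-1}\preceq(\Sigma+I)^{-1}$.

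Fix vectors $a_1,\dots,a_n$ in a finite-dimensional Euclidean space. For a vector $v$, write

$$
u_i:=\langle a_i,v\rangle,\qquad J(v):=\sum_i\tau(u_i)+\|v\|^2,\qquad N:=\mathsf N\Big(\sum_ia_ia_i^\top\Big).
$$

### 4.1 Smoothing with a Random Subsample

**Lemma 4.1.** *Let $q\in(0,1/2]$ and $b\ge1$. To each $v$ one can assign a random vector $(G_1,\dots,G_n)$, whose law is a mixture of centred Gaussian laws, with the following properties. Expectation over this vector is denoted by $\mathsf E_v$.*

*(a) We have $\sum_{i:|u_i|\le b}\mathsf E_v\tau(G_i)\le2N/q$.*

*(b) Let $F_1,\dots,F_n$ be independent, uniformly bounded, continuous random functions. Suppose $\log\mathbb Ee^{F_i(t)}\le\omega\tau(t)$ for all $t$, where $\omega\ge0$. Then there is a random variable $U$ with $\mathbb Ee^U\le1$ such that, simultaneously for all $v$,*

$$
\sum_i\mathsf E_vF_i(u_i+G_i)\le2(\omega+qb^2)J(v)+\frac{4\omega N}{q}+U.
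$$

Gaussian PAC-Bayesian smoothing of linear predictors is used by Audibert and Catoni (2011) and Oliveira (2016). With a Gaussian prior of the usual kind, the entropy cost involves $\sum_iu_i^2$, which can be far larger than $J(v)$. Our prior first draws a random subset of the design. The posterior conditions this subset to avoid the large coordinates, each of which then costs only a constant.

Charging for the probability that a sample avoids a set goes back to Clarkson and Shor (1989). The leverage calculation in (a) adapts that of Cohen et al. (2015).

### 4.2 Bounded Processes

**Proposition 4.2.** *Let $L\ge1$, $\eta\in(0,1]$ and $V\ge0$. Let $(W_i,\xi_i,w_i)$, $i\in[n]$, be independent triples. Here $W_i$ is a random function with $\mathbb EW_i(u)=0$ for all $u$, and*

$$
\mathbb E\xi_i=0,\qquad|\xi_i|\le w_i\le1,\qquad\mathbb Ew_i^2\le V.
$$

*Assume that:*

- **(W1)** *$|W_i|\le1$, $W_i'$ is $1$-Lipschitz, and $W_i$ takes a single value on $\{|u|\ge L\}$;*
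- **(W2)** *$|W_i(u)-\xi_i\sin u|\le w_i\tau(u)$ for all $u$.*

*Then $\Xi:=\sup_v\{\sum_iW_i(u_i)-\eta J(v)\}$ is nonnegative, and*

$$
\log\mathbb E\exp(\eta\,\Xi/18)\le C(\eta,L)\,VN.
$$

One special case will be used twice. Let

$$
\phi(u):=1-(1-u^2)_+^2 .
$$

Then $\tau\le\phi\le\min\{2\tau,1\}$, and $\phi'$ is $8$-Lipschitz. If $z_i\in[-1,1]$ are independent and centred with variance at most $V$, the proposition applies to

$$
W_i=z_i\phi/8,\qquad\xi_i=0,\qquad w_i=|z_i|,\qquad L=1. \tag{5}
$$

### 4.3 Bounding the Sample Error

The bound in Proposition 4.2 is linear in $V$. We apply it to the outliers exceeding each level $s$, with $V=\mathbb P(|\epsilon|>s)$. Integrating against $d\rho(s)$ then produces exactly the moment $\mathbb E\rho(\epsilon)$.

Put $h_i(u):=\rho(\epsilon_i-u)-\rho(\epsilon_i)$, so that $\mathbb Eh_i=g$.

**Proposition 4.3.** *Let $\rho$ be admissible, let $\mathcal R^*=\mathbb E\rho(\epsilon)<\infty$, and let $\delta\in(0,1]$. For $B\in[1,\infty]$ define*

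$$
\Gamma_B:=\sup_{v:\ \max_i|u_i|\le B}\Big\{\sum_i(g-h_i)(u_i)-\delta\Big(\sum_i\rho(u_i)+\|v\|^2\Big)\Big\}.
$$

*Then $\mathbb E\Gamma_\infty\le C\mathcal R^*N$. Moreover, for $B<\infty$ and $t>0$,*

$$
\mathbb P\big(\Gamma_B>C\mathcal R^*N+C\rho(B)\,t\big)\le e^{-t}.
$$

*The constant depends only on $\rho$, $\delta$ and the noise law. For unbounded $\rho$, it depends on the noise only through an upper bound on $\mathcal R^*$.*

**Remark 4.4.** The expectation, exponential moment and probability bounds in Propositions 4.2 and 4.3 remain valid for suprema over $f\in H$, after the substitutions

$$
u_i\to f(x_i)-f^*(x_i),\qquad\|v\|^2\to n\lambda\|f\|_H^2,\qquad N\to\mathcal N_n(\lambda)+1. \tag{6}
$$

To see this, let $\Pi_n$ be the projection onto the span of the $k(x_i,\cdot)$. For $\lambda,\iota>0$, take

$$
a_i=\big(k(x_i,\cdot)/\sqrt{n\lambda},\ -f^*(x_i)/\iota\big),\qquad v=\big(\sqrt{n\lambda}\,\Pi_nf,\ \iota\big).
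$$

Then $u_i=f(x_i)-f^*(x_i)$ and $\|v\|^2\le n\lambda\|f\|_H^2+\iota^2$. The Gram matrix of the $a_i$ is $K/(n\lambda)$ plus a positive semidefinite matrix of rank at most one. Hence $N\le\mathcal N_n(\lambda)+1$, and we may let $\iota\downarrow0$. The case $\lambda=0$ follows by monotone convergence.

### 4.4 From the Sample to the Population

**Proposition 4.5.** *For a random design, let*

$$
\Psi:=n\sup_{f\in H}\big\{P\tau(f-f^*)-6P_n\tau(f-f^*)-2\lambda\|f\|_H^2\big\}.
$$

*Then $\mathbb E\Psi\le C(\mathbb E\mathcal N_n(\lambda)+1)$ with a universal constant $C$. If $\mathcal N_n(\lambda)\le\bar N$ almost surely, then $\Psi\le C(\bar N+1+t)$ with probability at least $1-e^{-t}$.*

## 5 Proofs

### 5.1 Proofs Related to Section 2

Every admissible loss has the following properties, with constants depending only on $\rho$:

$$
\begin{aligned}
&\textbf{(P1)}\quad \|\rho'\|_\infty\le C\ \text{ and }\ c\,\tau(u)\le\rho(u)\le Cu^2;\\
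&\textbf{(P2)}\quad |\rho(t+u)-\rho(t)|\le C\rho(u)\quad\text{for } t\in\mathbb R,\ |u|\ge1;\\
&\textbf{(P3)}\quad \rho(s)\le C\rho(u)\,s/u\quad\text{for }s\ge u\ge1;\\
&\textbf{(P4)}\quad |\rho(u+t)-\rho(u)|\le 2C_0\rho(u)\,|t|/|u|\quad\text{for }|u|\ge2\max\{|t|,1\}.
\end{aligned}
$$

Property (P1) follows from (L1), monotonicity, and (L2) with $u=1$.

For (P2), the interval between $|t|$ and $|t+u|$ has length at most $|u|$. On its part below $|u|$, the loss increases by at most $\rho(u)$. On the remaining part it increases by at most $C_0\rho(u)$, by (L2).

Integrating (L2) from $u$ to $s$ gives (P3). Applying (L2) at $|u|/2$ gives (P4).

If $\rho$ is calibrated, then $g$ has a Lipschitz derivative and a minimum at $0$, so $g(u)\le Cu^2$. Together with (P1) and (P2), this gives

$$
g\le C\rho . \tag{7}
$$

All suprema in Section 4 are measurable, by continuity and separability.

### 5.2 Proofs Related to Section 4

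**Proof of Lemma 4.1.** For $R\subset[n]$, put $\Sigma_R:=\sum_{i\in R}a_ia_i^\top$. Let $S:=\{i:|u_i|>b\}$. We define two laws of a pair $(R,\theta)$.

- Under the prior $\pi$, each index belongs to $R$ independently with probability $q$. Given $R$, the vector $\theta$ is Gaussian with mean $0$ and covariance $(qI+\Sigma_R)^{-1}$.
- Under $\pi_v$, each index outside $S$ belongs to $R$ independently with probability $q$, and $R\cap S=\emptyset$. Given $R$, the vector $\theta$ is Gaussian with mean $v$ and the same covariance.

The prior does not depend on $v$. Let $\mathsf E_v$ be expectation under $\pi_v$, and put $G_i:=\langle a_i,\theta-v\rangle$.

*(a)* Given $R$, the variance of $G_i$ is $s_i(R):=a_i^\top(qI+\Sigma_R)^{-1}a_i$. With $t_i:=s_i(R\setminus\{i\})$, the Sherman–Morrison formula gives

$$
\min\{s_i(R),1\}\le\min\{t_i,1\}\le\frac{2t_i}{1+t_i}=2s_i(R\cup\{i\}).
$$

For $i\notin S$, the event $\{i\in R\}$ has probability $q$ and is independent of $R\cup\{i\}$. Therefore

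$$
\sum_{i\notin S}\mathsf E_v\tau(G_i)\le\frac2q\,\mathsf E_v\sum_{i\in R}s_i(R)=\frac2q\,\mathsf E_v\mathsf N(\Sigma_R/q)\le\frac{2N}q .
$$

The last step uses concavity and $\mathsf E_v\Sigma_R/q\preceq\Sigma_{[n]}$.

*(b)* We have $\tau(x+y)\le2\tau(x)+2\tau(y)$, and $\tau(u_i)=1$ for $i\in S$. So (a) implies

$$
\sum_i\mathsf E_v\tau(u_i+G_i)\le2J(v)+4N/q. \tag{8}
$$

By the chain rule for relative entropy,

$$
\mathrm{KL}(\pi_v\|\pi)=|S|\log\frac1{1-q}+\frac q2\Big(\|v\|^2+\sum_{i\notin S}u_i^2\Big)\le2qb^2J(v). \tag{9}
$$

Put $F(\theta):=\sum_i(F_i-\omega\tau)(\langle a_i,\theta\rangle)$ and $U:=\log\int e^F\,d\pi$. Independence and Fubini's theorem give $\mathbb Ee^U\le1$. The Donsker–Varadhan inequality gives $\mathsf E_vF\le\mathrm{KL}(\pi_v\|\pi)+U$ for all $v$. Now insert (8) and (9). ∎

**Proof of Proposition 4.2.** Taking $v=0$ shows that $\Xi\ge0$. Put $\beta:=\eta/18$ and $V_0:=\eta^2/216$.

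*Case 1: $V\ge V_0$.* Use Lemma 4.1 with $b:=6L/\eta$ and $q:=\beta\eta/(6b^2)$.

By (W2), $|W_i|\le2\sqrt\tau$. Hoeffding's lemma therefore allows $F_i=\beta W_i$ with $\omega=2\beta^2$, and we obtain

$$
\sum_i\mathsf E_vW_i(u_i+G_i)\le\frac{2\eta}3J(v)+\frac Nq+\frac U\beta .
$$

It remains to remove the smoothing. If $|u_i|\le b$, symmetry of $G_i$ and (W1) give

$$
|W_i(u_i)-\mathsf E_vW_i(u_i+G_i)|\le\mathsf E_v\min\{G_i^2/2,\,2\}\le2\mathsf E_v\tau(G_i).
$$

By Lemma 4.1(a), these errors sum to at most $4N/q$.

If $|u_i|>b$, the interval $[-L,L]$ lies at distance at least $b/2$ from $u_i$. Whatever its variance, a Gaussian density at distance $r$ from its mean is at most $1/(r\sqrt{2\pi e})\le1/(4r)$. Thus $u_i+G_i$ falls in $[-L,L]$ with probability at most $L/b$. By (W1), the error is then at most $2L/b=\eta\tau(u_i)/3$.

Altogether $\beta\Xi\le5\beta N/q+U$. This suffices because $N\le VN/V_0$.

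*Case 2: $V<V_0$.* Use Lemma 4.1 with $b:=1$ and $q:=V_0$. Put $r_i:=(\mathsf E_v\tau(u_i+G_i))^{1/2}$.

Since $\tau(u+G)+\tau(u-G)\ge\max\{\tau(u),\tau(G)\}$, both $\tau(u_i)$ and $\mathsf E_v\tau(G_i)$ are at most $2r_i^2$. By symmetry, $\mathsf E_v\sin(u_i+G_i)=\sin u_i\cdot\mathsf E_v\cos G_i$. Using (W2), $|\sin|\le\sqrt\tau$ and $1-\cos\le2\tau$, we get

$$
\begin{aligned}
W_i(u_i)-\xi_i\,\mathsf E_v\sin(u_i+G_i)
&\le w_i\tau(u_i)+2w_i\sqrt{\tau(u_i)}\;\mathsf E_v\tau(G_i)\\
&\le3\sqrt2\,w_ir_i\sqrt{\tau(u_i)}\\
&\le\frac\eta2\tau(u_i)+\frac9\eta w_i^2r_i^2 .
\end{aligned}
$$

Let $F_i(t):=\beta\xi_i\sin t+w_i^2\tau(t)/2$. The last display says that

$$
\beta W_i(u_i)\le\frac{\beta\eta}2\tau(u_i)+\mathsf E_vF_i(u_i+G_i).
$$

We have $|F_i|\le w_i\sqrt\tau\le1$. Since $e^z\le1+z+z^2$ for $|z|\le1$, it follows that $\log\mathbb Ee^{F_i(t)}\le2V\tau(t)$. Lemma 4.1(b) and $V<q$ now yield

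$$
\beta\sum_iW_i(u_i)\le\Big(\frac{\beta\eta}2+6q\Big)J(v)+\frac{8VN}q+U .
$$

As $6q=\beta\eta/2$, we conclude that $\beta\Xi\le8VN/q+U$. ∎

**Proof of Proposition 4.3.** In this proof, $C_\rho$ denotes constants that depend only on $\rho$. Write $J_\rho(v):=\sum_i\rho(u_i)+\|v\|^2$.

*Step 1: decomposition.* Let $\eta\in(0,1]$, to be fixed in Step 2. Choose $T\ge1$ with $\mathbb P(|\epsilon|>T)\le\eta$, and set $L:=2T/\eta$. Let $\chi:\mathbb R\to[0,1]$ be smooth, equal to $1$ on $[-L,L]$ and equal to $0$ outside $(-2L,2L)$. Define

$$
\begin{aligned}
Q(u,y)&:=\rho(y-u)-\rho(y)-\rho(u),\\
Q_1(u,y)&:=\chi(u)Q(u,y)-(1-\chi(u))\,\rho(y)\mathbf 1\{|y|\le T\},\\
Q_2&:=Q-Q_1 .
\end{aligned}
$$

Then $(g-h_i)(u)=\mathbb EQ(u,\epsilon)-Q(u,\epsilon_i)$.

*Step 2: the unbounded part.* The function $Q_2$ vanishes for $|u|\le L$. For $|u|>L$, apply (P4) if $|y|\le T$. If $|y|>T$, apply (P2) in each of the two variables. This gives

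$$
|Q_2(u,y)|\le C_\rho\eta\,\rho(u)+C_\rho\mathbf 1\{|u|>T,\ |y|>T\}\min\{\rho(u),\rho(y)\}. \tag{10}
$$

In particular, $\mathbb E|Q_2(u,\epsilon)|\le C_\rho\eta\rho(u)$.

Let $\nu$ be the measure with an atom of mass $\rho(T)$ at $T$ and density $\rho'$ on $(T,\infty)$. Then

$$
\mathbf 1\{|u|>T,\ |y|>T\}\min\{\rho(u),\rho(y)\}=\int\mathbf 1\{|u|>s\}\mathbf 1\{|y|>s\}\,\nu(ds). \tag{11}
$$

For $s\ge T$, put $p_s:=\mathbb P(|\epsilon|>s)\le\eta$. Apply Proposition 4.2 to (5) with $z_i=\mathbf 1\{|\epsilon_i|>s\}-p_s$, and call the resulting supremum $\Xi_s$. It satisfies

$$
\log\mathbb Ee^{\eta\Xi_s/18}\le C(\eta)\,p_sN .
$$

Evaluating this supremum at $v/s$ gives

$$
\sum_i\mathbf 1\{|\epsilon_i|>s\}\mathbf 1\{|u_i|>s\}\le\sum_i(z_i+p_s)\,\phi(u_i/s)\le10\eta J(v/s)+8\Xi_s. \tag{12}
$$

We have $\nu([0,t])\le\rho(t)\mathbf 1\{t\ge1\}$. For $u\ne0$, Fubini's theorem, (P3) and (P1) give

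$$
\int\tau(u/s)\,\nu(ds)=2u^2\int_{|u|}^\infty\frac{\nu([0,t])}{t^3}\,dt\le2u^2\int_{\max\{|u|,1\}}^\infty\frac{\rho(t)}{t^3}\,dt\le C_\rho\,\rho(u).
$$

The choice $u=1$ also gives $\int s^{-2}\nu(ds)\le C_\rho$. Hence $\int J(v/s)\,\nu(ds)\le C_\rho J_\rho(v)$.

If $\max_i|u_i|\le B$, only levels $s\le B$ contribute to (11). Combining (10)–(12), we obtain

$$
\sum_i\big(\mathbb EQ_2(u_i,\epsilon)-Q_2(u_i,\epsilon_i)\big)\le C_\rho\eta J_\rho(v)+C_\rho\int_{s\le B}\Xi_s\,\nu(ds). \tag{13}
$$

The constant does not depend on $T$ or $\eta$. We now fix $\eta$ so that $C_\rho\eta\le\delta/2$. This also fixes $T$, $L$ and $\chi$.

*Step 3: the bounded part.* We claim that there is a constant $C_1$, depending only on $\rho$, $T$ and $\chi$, such that $\partial_uQ_1(\cdot,y)$ is $C_1$-Lipschitz and

$$
|Q_1(u,y)|+|\rho'(y)|\le C_1\sqrt{\tau(y)},\qquad|Q_1(u,y)+\rho'(y)\sin u|\le C_1\sqrt{\tau(y)}\,\tau(u). \tag{14}
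$$

Indeed, $Q(0,y)=0$. The derivative $\partial_uQ(u,y)=\rho'(u-y)-\rho'(u)$ is $C_\rho$-Lipschitz in $u$ and is bounded by $C_\rho\sqrt{\tau(y)}$. Since $\chi$ has compact support, this proves the Lipschitz claim and the first inequality.

For the second inequality, choose $r\in(0,1]$ such that $\rho''$ is Lipschitz on $[-2r,2r]$. If $|u|\ge r$, the inequality follows from the first one after enlarging $C_1$.

On $[-r,r]$ we have $Q_1=Q$, and $\partial_uQ(\cdot,y)$ is $C_\rho\sqrt{\tau(y)}$-Lipschitz there. For $|y|>r$ this is immediate. For $|y|\le r$ it follows from $|\rho''(u-y)-\rho''(u)|\le C_\rho|y|$. Taylor's formula, with $\partial_uQ(0,y)=-\rho'(y)$ and $|\sin u-u|\le u^2$, completes the proof of (14).

By (14), Proposition 4.2 applies, with $2L$ in place of $L$, to

$$
W_i=\frac{\mathbb EQ_1(\cdot,\epsilon)-Q_1(\cdot,\epsilon_i)}{2C_1},\qquad
\xi_i=\frac{\rho'(\epsilon_i)-\mathbb E\rho'(\epsilon)}{2C_1},\qquad
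w_i=\frac{\sqrt{\tau(\epsilon_i)}+\mathbb E\sqrt{\tau(\epsilon)}}2 .
$$

Here we may take $V=\mathbb E\tau(\epsilon)\le C_\rho\mathcal R^*$. By (P1), we can choose the offset $\eta'\in(0,1]$ so that $2C_1\eta'J\le\delta J_\rho/2$. Calling the resulting supremum $\Xi_0$, we get

$$
\sum_i\big(\mathbb EQ_1(u_i,\epsilon)-Q_1(u_i,\epsilon_i)\big)\le\frac\delta2J_\rho(v)+2C_1\Xi_0. \tag{15}
$$

*Step 4: integration over the levels.* Let $\mu$ be a unit mass at $0$ plus the restriction of $\nu$ to $\{s\le B\}$. By (13) and (15),

$$
\Gamma_B\le C\int\Xi_s\,\mu(ds).
$$

Note that $\int p_s\,\nu(ds)=\mathbb E[\rho(\epsilon)\mathbf 1\{|\epsilon|>T\}]\le\mathcal R^*$. With $\beta:=\min\{\eta,\eta'\}/18$, it follows that

$$
\int\log\mathbb Ee^{\beta\Xi_s}\,\mu(ds)\le C\mathcal R^*N .
$$

For $B=\infty$, Jensen's inequality and Fubini's theorem give the bound in expectation.

For $B<\infty$, the total mass $m$ of $\mu$ is at most $1+\rho(B)\le C_\rho\rho(B)$. The generalized Hölder inequality gives

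$$
\log\mathbb E\exp\Big(\frac\beta m\int\Xi_s\,\mu(ds)\Big)\le\frac{C\mathcal R^*N}m .
$$

Markov's inequality yields the deviation bound.

The constants depend on the noise only through $T$. For unbounded $\rho$, any $T\ge1$ with $\rho(T)\ge\mathcal R^*/\eta$ is a valid choice. ∎

**Proof of Proposition 4.5.** We use the offset symmetrization of Liang, Rakhlin and Sridharan (2015). Write $\phi_f:=\phi(f-f^*)$. Since $\tau\le\phi\le2\tau$,

$$
\Psi\le n\sup_f\big\{P\phi_f-3P_n\phi_f-2\lambda\|f\|_H^2\big\}.
$$

Let $\Phi$ be convex and nondecreasing. When bounding $\mathbb E\Phi(\Psi)$, Jensen's inequality lets us replace $P$ by the empirical measure of an independent sample $(X_i')$. We have

$$
\phi_f(X_i')-3\phi_f(X_i)=2\big(\phi_f(X_i')-\phi_f(X_i)\big)-\big(\phi_f(X_i')+\phi_f(X_i)\big).
$$

Swapping $X_i$ and $X_i'$ at random multiplies the first bracket by an independent uniform sign $z_i$ and leaves the second unchanged. Splitting the supremum in two and using convexity gives $\mathbb E\Phi(\Psi)\le\mathbb E\Phi(2\Upsilon)$, where

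$$
\Upsilon:=\sup_f\Big\{\sum_i(2z_i-1)\phi_f(X_i)-n\lambda\|f\|_H^2\Big\}.
$$

Conditionally on the design, $\Upsilon\le16\,\Xi$. Here $\Xi$ is the supremum in Proposition 4.2 for (5), with $\eta=1/16$, $V=1$ and the substitutions (6). The two assertions follow by taking $\Phi(x)=x$, and $\Phi(x)=e^{cx}$ with a small universal $c$. ∎

### 5.3 Proofs Related to Sections 3.1–3.3

**Proof of Lemma 3.1.** By Khinchine's representation, $\epsilon$ has the law of $AZ$, where $A>0$ and $Z$ is independent of $A$ and uniform on $[-1,1]$. Thus $g=\mathbb Eg_A$, where $g_A$ is even, $g_A(0)=0$, and

$$
g_A'(u)=\frac{\rho(A+u)-\rho(A-u)}{2A}\ge0\qquad\text{for }u\ge0 .
$$

*(a)* By scaling we may assume $\sigma=1$. For $u\ge0$,

$$
g_A'(u)=\frac1A\operatorname{artanh}\frac{2Au}{1+A^2+u^2}\ge\frac{2u}{1+A^2+u^2}\ge\frac{\rho'(u)}{1+A^2}.
$$

Moreover, $\log(1+A^2)\le\log(1+A^2Z^2)-\log Z^2$ and $\mathbb E\log Z^2=-2$. Jensen's inequality gives $\mathbb E(1+A^2)^{-1}\ge e^{-2-\Lambda}$, which proves the lower bound.

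The upper bound follows from symmetry and

$$
\tfrac12\big(\rho(\epsilon+u)+\rho(\epsilon-u)\big)\le\log(1+\epsilon^2+u^2)\le\rho(\epsilon)+\rho(u).
$$

*(b)* Fatou's lemma gives $\liminf_{u\to0}g(u)/u^2\ge\mathbb E[\rho'(A)/(2A)]$. This is positive if $\rho'>0$ on $(0,\infty)$. It is also positive for a strictly decreasing density, because $A$ then charges every interval in $(0,\infty)$. Since $g$ is monotone on $[0,\infty)$, we get $g\ge c\tau$. This settles the case of bounded $\rho$.

For unbounded $\rho$, properties (P2) and (P4) and dominated convergence give $g(u)/\rho(u)\to1$ as $|u|\to\infty$. ∎

**Proof of Theorem 3.2.** Apply Proposition 4.3 with $\delta:=\min\{\kappa,1\}/2$ and the substitutions (6). Fix $f_0\in H$, and put

$$
\hat u_i:=(f_D-f^*)(x_i),\qquad u_i^0:=(f_0-f^*)(x_i).
$$

For any $B\in[1,\infty]$ with $B\ge\max_i|\hat u_i|$, calibration gives

$$
\sum_ih_i(\hat u_i)\ge(\kappa-\delta)\sum_i\rho(\hat u_i)-\delta n\lambda\|f_D\|_H^2-\Gamma_B .
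$$

The objective (3) is no larger at $f_D$ than at $f_0$. Hence

$$
\delta\Big(\sum_i\rho(\hat u_i)+n\lambda\|f_D\|_H^2\Big)\le\sum_ih_i(u_i^0)+n\lambda\|f_0\|_H^2+\Gamma_B. \tag{16}
$$

Set $B=\infty$, take expectations, and use (7). Minimizing over $f_0$ proves (4).

For the Cauchy loss, divide $Y$, $f$ and $f^*$ by $\sigma$. This reduces the problem to $\sigma=1$ and changes neither $\lambda$ nor $\mathcal N_n(\lambda)$. Lemma 3.1(a) and the last sentence of Proposition 4.3 then give the stated dependence of $C$. ∎

**Proof of Proposition 3.3.** Let $\Pi$ be the orthogonal projection onto the range of $K$. This range is the set of vectors $(f(x_i))_i$ with $f\in H$. Give $\theta:=(f^*(x_i))_i$ the centred Gaussian prior with covariance $\Pi$.

Fix $i$ with $\Pi_{ii}>0$, and put $b:=\Pi e_i/\sqrt{(1+\mathcal I)\Pi_{ii}}$. The pairs $(\theta,\epsilon)$ and $(\theta+b,\epsilon-b)$ produce the same data. The squared Hellinger distance between their laws is at most $(1+\mathcal I)\|b\|^2/4=1/4$. Their total variation distance is therefore at most $1/2$.

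The events $\{|\hat f(x_i)-\theta_i|<b_i/2\}$ and $\{|\hat f(x_i)-\theta_i-b_i|<b_i/2\}$ are disjoint, and their probabilities differ by at most $1/2$. So the first has probability at most $3/4$, and

$$
\mathbb E\tau(\hat f(x_i)-\theta_i)\ge\frac{b_i^2}{16}=\frac{\Pi_{ii}}{16(1+\mathcal I)}.
$$

Summing over $i$ completes the proof. ∎

**Proof of Theorem 3.4.** By the definition of $\Psi$ and (P1),

$$
P\tau(f_D-f^*)\le C\,P_n\rho(f_D-f^*)+2\lambda\|f_D\|_H^2+\Psi/n. \tag{17}
$$

Apply Theorem 3.2 conditionally on the design, and bound the expected infimum by the infimum of the expectations. Proposition 4.5 bounds the last term. ∎

**Proof of Corollary 3.5.** Put $\Omega:=n^{1/(2\alpha+d)}$, so that $n\Omega^{-2\alpha}=\Omega^d$.

*Effective dimension.* Partition $[0,1]^d$ into at most $C(\Omega/\log n)^d$ cells, each contained in a ball of radius $\gamma\sqrt{\log n}$. For a ball with centre $x_0$, write $y=(x-x_0)/\gamma$. Then

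$$
k(x,x')=e^{-\|y\|^2-\|y'\|^2}\sum_{j\ge0}\frac{(2\langle y,y'\rangle)^j}{j!},
$$

and every term is positive semidefinite. Let $m:=\lceil7\log n\rceil$. The terms with $j<m$ have total rank at most $m^d$. On the diagonal, the remaining terms form a Poisson tail, which is at most $e^{2(e-1)\|y\|^2-m}\le n^{-3}$.

Apply subadditivity of $\mathsf N$, first over the cells and then within each cell. For every design,

$$
\mathcal N_n(\lambda)\le C(\Omega/\log n)^dm^d+n^{-3}/\lambda\le C\Omega^d .
$$

*Approximation.* After multiplication by a smooth cutoff, we may assume that $f^*\in C^\alpha(\mathbb R^d)$ has compact support. Let $\vartheta:\mathbb R^d\to[0,1]$ be smooth, even, supported in the unit ball, and equal to $1$ near $0$. Define $f_0$ through its Fourier transform, $\widehat{f_0}(z):=\vartheta(z/\Omega)\widehat{f^*}(z)$.

The corresponding convolution kernel is a Schwartz function with integral one, and all its higher moments vanish. Taylor's formula therefore gives $\|f_0-f^*\|_\infty\le C\Omega^{-\alpha}$. Moreover,

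$$
\|f_0\|_H^2\le C\gamma^{-d}\int|\widehat{f_0}(z)|^2e^{\gamma^2\|z\|^2/4}\,dz\le C\gamma^{-d}n^{1/4}.
$$

Thus $n\lambda\|f_0\|_H^2\le C\Omega^d$.

*Conclusion.* The first-order condition for (3) gives $\|f_D\|_\infty\le\|f_D\|_H\le\|\rho'\|_\infty/(2\lambda)$. So (16) holds with $B=Cn^2$, for which $\rho(B)\le C\log n$.

Put $t:=\log(3n)$. By Hoeffding's inequality with (7), Proposition 4.3, and Proposition 4.5, respectively, each of the bounds

$$
\sum_ih_i(u_i^0)\le C\big(n\Omega^{-2\alpha}+\Omega^{-\alpha}\sqrt{nt}\big),\qquad
\Gamma_B\le C(\Omega^d+t\log n),\qquad
\Psi\le C(\Omega^d+t)
$$

fails with probability at most $1/(3n)$. All three right-hand sides are $O(\Omega^d)$. Inequalities (16) and (17) now give $P\tau(f_D-f^*)\le C\Omega^d/n$. ∎

### 5.4 Proofs Related to Sections 3.4 and 3.5

**Proof of Theorem 3.6.** Throughout, $f^*=0$.

*(a)* Take $x_i=e_i$ for $i\le d$ and $x_i=0$ otherwise. The estimator interpolates the first $d$ responses, so $P_n\rho(f_D)=n^{-1}\sum_{i\le d}\rho(\epsilon_i)$. For $d=\lceil cn\rceil$ with fixed $c\in(0,1)$, this tends to infinity by the strong law of large numbers. A diagonal argument gives divergence in probability along some sequence $c_n\to0$.

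*(b)* Put $m:=\lfloor\rho(T/2)/(3\|\rho'\|_\infty)\rfloor$ and $n:=m+1$. Take $x_1=T$ and $x_2=\dots=x_n=1$.

Suppose $T\le|\epsilon_1|\le2T$. Moving from any slope $\theta$ with $|\theta|\le1/2$ to the slope $\epsilon_1/T$ lowers the first loss by at least $\rho(T/2)$. It raises the sum of the other losses by at most $\frac52m\|\rho'\|_\infty<\rho(T/2)$. Every minimizer therefore has $|\hat\theta|>1/2$. By (P3), $nP_n\tau(f_D)\ge n/4\ge c\rho(T)$.

*(c)* For $j\ge2$, choose $t_j\ge4$ with $\varphi(t_j)+1\le4^{-j}\rho(t_j)$. Let $\epsilon$ be uniform on $[-t_j,t_j]$ with probability $2^j/\rho(t_j)\le2^{-j}$. With the remaining probability, let it be uniform on $[-1,1]$.

Then $\mathbb E\varphi(|\epsilon|)\le\varphi(1)+\sum_j2^{-j}<\infty$. For $T=t_j/2$, the lower bound in (b) is at least $c2^j$, by (P3). ∎

**Proof of Theorem 3.7.** Take

$$
x_j=ne_j\quad(j\le d),\qquad x_i=(1,\dots,1)\quad(i>d),\qquad\theta^*=-\bar r\,(1,\dots,1),
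$$

and $f^*=\langle\theta^*,\cdot\rangle$. The number $\bar r>0$ is chosen in Step 2.

Let $\psi$ be the average of the left and right derivatives of $\ell$. It is odd, nondecreasing, and positive on $(0,\infty)$. Set $(T,t_0):=(4n+1,\,6dn)$ in general, and $(T,t_0):=(1,\,2n)$ when $\ell'$ is concave on $(0,\infty)$. In both cases $t_0\ge n+dT$.

*Step 1: the repeated points.* We show that the event

$$
E_1:=\Big\{\sum_{i>d}\psi(\epsilon_i-1)\ge-(n-d)\psi(T)\Big\}
$$

has probability at least $1/4$.

In the concave case, $\psi(y+1)-\psi(y-1)\le2\psi(1)$ for all $y$. This follows from subadditivity when $|y|\ge1$, and from concavity when $|y|<1$. Hence

$$
\psi(y-1)\ge\tfrac12\big(\psi(y-1)+\psi(y+1)\big)-\psi(1).
$$

The first term on the right is odd in $y$. By symmetry of the noise, $\mathbb P(E_1)\ge1/2$.

In the general case, put $\psi_T(y):=\psi(y)\mathbf 1\{|y|>T\}$, so that $\psi\ge\psi_T-\psi(T)$. Let $p$ be the noise density. By unimodality, the total variation distance between the laws of $\psi_T(\epsilon-1)$ and $\psi_T(\epsilon)$ is at most

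$$
\int_{|y|>T}|p(y+1)-p(y)|\,dy=\mathbb P(T-1<\epsilon<T+1)\le2p(T-1)\le\frac1{4n}.
$$

The sum $\sum_{i>d}\psi_T(\epsilon_i)$ is symmetric. Therefore $\sum_{i>d}\psi_T(\epsilon_i-1)\ge0$ with probability at least $1/2-1/4$. This event implies $E_1$.

*Step 2: the leverage points.* Put $p_*:=\min\{1,d\,\mathbb P(|\epsilon|>t_0)\}$. Lévy's inequality for independent symmetric variables gives

$$
\mathbb P\Big(\sum_{j\le d}\epsilon_j>t_0\Big)\ge\frac14\,\mathbb P\Big(\max_{j\le d}|\epsilon_j|>t_0\Big)\ge\frac{p_*}8 .
$$

Choose $\bar r$ so large that, for both values of $t_0$, the event

$$
E_2:=\Big\{\sum_{j\le d}\epsilon_j>t_0,\ \ \max_{j\le d}\epsilon_j\le n\bar r\Big\}
$$

has probability at least $p_*/16$. This choice does not depend on $\ell$. By independence, $\mathbb P(E_1\cap E_2)\ge p_*/64$.

*Step 3: the minimizer.* Assume that $E_1\cap E_2$ occurs. Let $\hat\theta=\theta^*+\Delta$ be a minimizer for some $\lambda\ge0$. Its error at each repeated point is $u:=\sum_j\Delta_j$.

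Suppose $u<1$. The residuals $r_j:=\epsilon_j-n\Delta_j$, $j\le d$, then sum to more than $t_0-n\ge dT$. So $r_j>T$ for some $j$. For this $j$ we have $\Delta_j<\bar r$, that is, $\hat\theta_j<0$.

The right derivative of $n$ times the objective in the coordinate $\theta_j$ is therefore at most

$$
-n\psi(T)-\sum_{i>d}\psi(\epsilon_i-1)+2n\lambda\hat\theta_j\le-d\,\psi(T)<0 .
$$

This contradicts minimality. Hence $u\ge1$, and $P_n\tau(\hat f-f^*)\ge(n-d)/n\ge1/2$. ∎

## 6 Conclusion

A calibrated admissible loss inherits the design-free guarantee of least squares precisely when its Bayes risk is finite. The required condition is a finite mean for the Huber loss and a finite logarithmic moment for the Cauchy loss. Bounded losses need no moment. The generalized Cauchy noise condition is thus the exact domain of this guarantee for unclipped KCRR, and it includes noise laws under which convex losses are inconsistent.

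Two questions remain open. First, our upper bounds concern global minimizers, and we give no efficient algorithm for the Cauchy objective on arbitrary designs. Theorem 3.7 does not exclude convex procedures that downweight leverage points. Second, for the Huber loss under noise with exactly Cauchy tails, Theorem 3.6(a) rules out a design-free bound in the Huber risk, but our results do not decide whether one holds for the truncated squared error.

## References

P. Alquier, V. Cottet and G. Lecué (2019). Estimation bounds and sharp oracle inequalities of regularized procedures with Lipschitz loss functions. *Annals of Statistics* 47.

J.-Y. Audibert and O. Catoni (2011). Robust linear least squares regression. *Annals of Statistics* 39.

S. Chen, F. Koehler, A. Moitra and M. Yau (2021). Online and distribution-free robustness: regression and contextual bandits with Huber contamination. *FOCS*.

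A. Christmann, A. Van Messem and I. Steinwart (2009). On consistency and robustness properties of support vector machines for heavy-tailed distributions. *Statistics and Its Interface* 2.

K. L. Clarkson and P. W. Shor (1989). Applications of random sampling in computational geometry, II. *Discrete & Computational Geometry* 4.

M. B. Cohen, Y. T. Lee, C. Musco, C. Musco, R. Peng and A. Sidford (2015). Uniform sampling for matrix approximation. *ITCS*.

T. d'Orsi, G. Novikov and D. Steurer (2021). Consistent regression when oblivious outliers overwhelm. *ICML*.

L. Györfi, M. Kohler, A. Krzyżak and H. Walk (2002). *A Distribution-Free Theory of Nonparametric Regression*. Springer.

X. He, J. Jurečková, R. Koenker and S. Portnoy (1990). Tail behavior of regression estimators and their breakdown points. *Econometrica* 58.

I. Kalogridis (2026). Generalized nonparametric regression in reproducing kernel Hilbert spaces: consistency and rates of convergence. arXiv:2606.22993.

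Y. Li and M. Neykov (2026). Minimaxity in robust nonparametric regression: from heavy-tailed to sub-Gaussian assumptions. arXiv:2611.17744.

T. Liang, A. Rakhlin and K. Sridharan (2015). Learning with square loss: localization through offset Rademacher complexity. *COLT*.

I. Mizera and C. H. Müller (1999). Breakdown points and variation exponents of robust M-estimators in linear models. *Annals of Statistics* 27.

J. Mourtada, T. Vaškevičius and N. Zhivotovskiy (2021). Distribution-free robust linear regression. *Mathematical Statistics and Learning* 4.

C. Musco, C. Musco, D. P. Woodruff and T. Yasuda (2022). Active linear regression for $\ell_p$ norms and beyond. *FOCS*.

R. I. Oliveira (2016). The lower tail of random quadratic forms with applications to ordinary least squares. *Probability Theory and Related Fields* 166.

H. Wen, A. Betken and W. Koolen (2025). On the robustness of kernel ridge regression using the Cauchy loss function. arXiv:2503.20120.

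B. Zhao and Y. Yang (2023). Minimax rates of convergence for nonparametric location-scale models. arXiv:2307.01399.
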